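\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\pf}[1]{\medskip\noindent{\bf #1}\ }
\newcommand{\bib}{\vskip 2mm\noindent}

\begin{document}

\noindent SAMPLE SIZES FOR GOODNESS-OF-FIT TESTS WITHIN THE MULTIVARIATE POISSON FAMILY
\vskip 5mm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent ABSTRACT

The general $m$-variate Poisson distribution has $2^m-1$ intensities, of which the models used in practice retain only a few. We study how many observations are needed to test such a model against every $m$-variate Poisson law at a fixed total variation distance from it. For any model with at most $r\ge m$ non-zero intensities, each at most $\Lambda\ge2$, we prove that $\exp(C\sqrt m\log m\log r)\log\Lambda$ observations suffice. The exponent $\sqrt m$ cannot be lowered: for large $m$ and $\Lambda\ge e^{\sqrt m}$, the common shock model requires $e^{\sqrt m/16}$ observations. When the intensities of that model are bounded, and the individual ones are bounded away from zero, we find the exact limit of the minimax power as $m\to\infty$. The limit is the same against all infinitely divisible alternatives, and it is attained by a weighted index of dispersion preceded by screening checks. A version of this test that runs in polynomial time needs asymptotically at most 16 times as many observations.

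\section{Introduction}

The multivariate Poisson distribution (MPD) describes counts produced by a stream of events, each of which may be recorded in several categories at once. Call a non-zero vector $z\in\{0,1\}^m$ a \emph{shock}, and let
\[X=\sum_z Y_z\,z,\]
where the $Y_z$ are independent Poisson variables with intensities $\nu(z)\ge0$. We denote the family of these laws by $\mathcal M_m$. Its members are precisely the infinitely divisible laws with Poisson marginals (Dwass and Teicher, 1957).

Applications use few of the $2^m-1$ shocks. The \emph{common shock model} is
\[X=(Y_1+Y_0,\ldots,Y_m+Y_0),\]
with individual intensities $\lambda=(\lambda_1,\ldots,\lambda_m)$ and common intensity $\gamma$. We write $P_\theta$, $\theta=(\lambda,\gamma)$, for its law. Other examples are the pairwise model of Karlis and Meligkotsidou (2005) and the traffic model of Vardi (1996).

Novoa-Mu\~noz (2019) proposed a goodness-of-fit (gof) test for the common shock model whose $m$-variate form involves $2^m-1$ differential equations, and advised against using it for $m\ge3$. This raises the question of how much of the difficulty belongs to that test and how much to the problem. Against completely arbitrary alternatives an exponential number of observations is unavoidable (see Section 2). We therefore ask what it takes to detect that a model has left out some shocks, whichever they are and however many.

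The answer is of neither polynomial nor exponential order. Every model with polynomially many shocks can be tested against the whole of $\mathcal M_m$ with $\exp(m^{1/2+o(1)})\log\Lambda$ observations, where $\Lambda$ bounds the intensities (Theorem \ref{t1}). The common shock model needs $e^{\sqrt m/16}$ observations when $\Lambda\ge e^{\sqrt m}$, and needs only polynomially many if and only if $\Lambda$ is polynomial in $m$ (Theorem \ref{t2}).

For bounded intensities, with the individual ones bounded away from zero, we go further for the common shock model. We obtain the minimax power with its exact constant and a test that attains it (Theorem \ref{t3}), together with a fast version of that test (Theorem \ref{t4}). These two tests work against all infinitely divisible laws on $\mathbb N_0^m$. They also cover the boundary case $\gamma=0$, which Novoa-Mu\~noz (2019) excludes.

The following notation is used. Vectors are rows, $e_i$ is a unit vector, $\one=(1,\ldots,1)$, $|x|=\sum_i|x_i|$, and $\|x\|$ is the Euclidean norm. The indicator function or vector of a set $S$ is $I_S$, and its cardinality is $\#S$. A law on $\mathbb Z^m$ is identified with its mass function; $\|\cdot\|_p$ is the $\ell^p(\mathbb Z^m)$ norm, $*$ is convolution, $\delta_z$ is a point mass, $Pg=\sum_xP(x)g(x)$, and $d$ is the total variation distance. For a finite measure $\nu$ on $\mathbb N_0^m$, $CP(\nu)$ is the law of $\sum_zY_zz$ as above, mass at $0$ being irrelevant. We put $\Pi_\lambda=P_{(\lambda,0)}$. The standard normal distribution function is $\Phi$, with upper $\alpha$-point $z_\alpha$. The numbers $\varepsilon\in(0,1)$ and $\alpha\in(0,1/2)$ are fixed. The letters $c,C$ denote positive constants that depend only on fixed quantities, never on $m,n,r$ or $\Lambda$.

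\section{Review of the existing tests and sample size bounds}

\subsection{Tests for the common shock model}
For $m=2$, Crockett (1979), Loukas and Kemp (1986) and Rayner and Best (1995) gave tests based on dispersion indices, and Wang and Wei\ss{} (2026) gave tests based on Stein identities. The tests of Novoa-Mu\~noz and Jim\'enez-Gamero (2014, 2016) and Novoa-Mu\~noz (2019) use the generating function and extend to $m\ge3$. All of this theory is for fixed $m$. Staude, Rotter and Gr\"un (2010) use cumulants of the total count to detect shocks of high order in a compound Poisson model. We use that device for the polynomial bound in Theorem \ref{t2}.

\subsection{Sample sizes in high dimension}
For a simple null hypothesis and a small fixed $\varepsilon$, the lower bound of Valiant and Valiant (2017) against arbitrary alternatives is at least a constant times $(\max P)^{-1/2}$ when $\max P$ is small. This is exponential in $m$ when the individual intensities stay away from zero. Kotekal, Chhor and Gao (2024) obtain sharp results for Poisson vectors whose coordinates are independent under both hypotheses.

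Polynomial bounds are known for monotone laws on the cube (Rubinfeld and Servedio, 2009), for Bayesian networks of bounded degree (Canonne et al., 2017) and for Ising models (Daskalakis, Dikkala and Kamath, 2019). For sums of independent random unit vectors, Diakonikolas, Kane and Stewart (2016) give an estimation bound that is free of the number of summands but exponential in the dimension. We know of no earlier bound for testing within $\mathcal M_m$ that is subexponential in $m$ and remains so for large intensities.

\section{A subexponential bound for every sparse model}

Let $X_1,\ldots,X_n$ be independent copies of $X$, and let $\mathcal P\subset\mathcal M_m$. We test
\[H_0:\ X\sim P\in\mathcal P\qquad\text{against}\qquad H_1:\ X\sim Q\in\mathcal M_m,\quad d(Q,\mathcal P)\ge\varepsilon.\]
Let $n^*(\mathcal P)$ be the least $n$ for which some test has both error probabilities at most $\alpha$. No bound is placed on the number or the size of the intensities of $Q$.

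\begin{theorem}\label{t1}
Let $r\ge m\ge3$ and $\Lambda\ge2$. Suppose that every member of $\mathcal P$ has at most $r$ non-zero intensities, each at most $\Lambda$. Then
\[n^*(\mathcal P)\le\exp(C\sqrt m\,\log m\,\log r)\,\log\Lambda .\]
\end{theorem}

The positions of the $r$ shocks need not be known. The test is a minimum distance test, as in Yatracos (1985), based on the following result.

\begin{proposition}\label{p1}
For each $P$ as in Theorem \ref{t1} there is a set $\mathcal F(P)$ of functions $\mathbb Z^m\to[-1,1]$ with
\[\log\#\mathcal F(P)\le\exp(C\sqrt m\,\log m\,\log r)\log\Lambda\]
and the following property. If $Q\in\mathcal M_m$ has means at most $3r\Lambda$ and $d(P,Q)\ge\varepsilon$, then $|Qg-Pg|\ge\exp(-C\sqrt m\log m)$ for some $g\in\mathcal F(P)$.
\end{proposition}

The proof works in $\ell^{1+\beta}$ with $\beta$ close to $m^{-1/2}$. In that norm a slightly smoothed version of $Q$ has an approximation described by about $m^{C/\beta}$ points. Passing between $\ell^1$ and $\ell^{1+\beta}$ costs a factor of about $e^{\beta m}$. Up to logarithms, the two costs balance at $\beta=m^{-1/2}$, and at that value $P(X)^\beta$ is also concentrated.

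The approximation uses Maurey's empirical method (Pisier, 1981), which Croot and Sisask (2010) applied to convolutions. The concentration of $\log P(X)$ is an analogue of a theorem of Bobkov and Madiman (2011) on log-concave densities. The ranking of shocks that removes the dependence on their total intensity is in the spirit of the edge strengths of Bencz\'ur and Karger (1996).

\section{The common shock model}

Let $\mathcal P_\Lambda=\{P_\theta:\theta\in[0,\Lambda]^{m+1}\}$.

\begin{theorem}\label{t2}
For all large $m$ and all $\Lambda\ge2$,
\[\min\bigl\{\sqrt\Lambda/m^4,\ e^{\sqrt m/16}\bigr\}\le n^*(\mathcal P_\Lambda)\le(m\Lambda)^C.\]
\end{theorem}

Theorems \ref{t1} and \ref{t2} give the following result at once.

\begin{corollary}
$n^*(\mathcal P_\Lambda)$ is bounded by a power of $m$ if and only if $\Lambda$ is. If $m$ is large and $e^{\sqrt m}\le\Lambda\le\exp(e^{\sqrt m})$, then
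\[\sqrt m/16\le\log n^*(\mathcal P_\Lambda)\le C\sqrt m\,\log^2m .\]
\end{corollary}

\section{A minimax test for bounded intensities}

Fix $0<a\le b$ and let $\mathcal P=\{P_\theta:\theta\in\Theta_m\}$, where $\Theta_m$ is any non-empty subset of $[a,b]^m\times[0,b]$. For $Y$ Poisson with mean $t$, let
\[D(t)=E\log\{(Y+1)/t\}>0.\]
This is the Kullback--Leibler divergence of $Y+1$ from $Y$. Put
\[V(\lambda)=\sum_i\lambda_iD(\lambda_i)^2,\qquad V_m=\sup_{(\lambda,\gamma)\in\Theta_m}V(\lambda),\qquad R=-\log(1-\varepsilon),\qquad L=\log n.\]
We let $m,n\to\infty$ in such a way that
\begin{equation}\label{regime}
R\sqrt{n/2}\;L^2/V_m\to\Delta\in(0,\infty).
\end{equation}
Since $V_m\asymp m$, this implies $n\asymp m^2/L^4$.

\subsection{The test}
Write $x^\circ=x-(\min x)\one$. The first $n_0=\lceil n/L\rceil$ observations form a pilot sample, from which we compute:
\begin{itemize}
\item the mean $\widehat\lambda$ of $X^\circ$, and the sample covariance matrix of $X^\circ$ minus $\operatorname{diag}(\widehat\lambda)$, denoted by $\widehat\Gamma$;
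\item the relative frequency $\widehat p_k$ of $\{\min X=k\}$, and $\widehat\gamma=-\log\widehat p_0$;
\item the sample covariance $\widehat c$ of $|X^\circ|$ and $I_{\{\min X>0\}}$.
\end{itemize}
With $H=L\sqrt m$ and $\tau=m^{-1/5}$, the following checks are made in turn.
\begin{itemize}
\item[(C1)] The range of $|X_1^\circ|,\ldots,|X_n^\circ|$ is at most $H$.
\item[(C2)] Each coordinate of $X$ is zero in at least a fraction $e^{-2b}/2$ of the pilot sample, and $(\widehat\lambda,\widehat\gamma)$ is within Euclidean distance $\tau$ of $\Theta_m$.
\item[(C3)] $|\widehat p_1-\widehat\gamma\widehat p_0|$, $\widehat c$, the trace of $\widehat\Gamma$ and its row sums are all at most $\tau$.
\item[(C4)] For every $S$ with $\sum_{i\in S}D(\widehat\lambda_i)\le L$, the pilot average of $\min\{\prod_{i\in S}X_i^\circ/\widehat\lambda_i,\ n/L^{12}\}$ is at most $1+L^{-3}$.
\end{itemize}
Without the truncation, (C4) would examine the mixed derivatives at $\one$ of the empirical generating function of $X^\circ$, and only those of order $O(\log m)$.

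Let $w_i=D(\widehat\lambda_i)$. From the remaining observations compute
\begin{equation}\label{G}
G=\text{sample variance of }\sum_iw_iX_i^\circ\ -\ \text{sample mean of }\sum_iw_i^2X_i^\circ .
\end{equation}
The test $\Psi$ rejects $H_0$ if a check fails or if $T_n=\sqrt{n/2}\,G/V(\widehat\lambda)>z_\alpha$.

\subsection{Behaviour against alternatives}

\begin{theorem}\label{t3}
Assume (\ref{regime}).
\begin{itemize}
\item[(a)] The size of $\Psi$ tends to $\alpha$. Its smallest power over all infinitely divisible laws $Q$ on $\mathbb N_0^m$ with $d(Q,\mathcal P)\ge\varepsilon$ is at least $\Phi(\Delta-z_\alpha)-o(1)$.
\item[(b)] For any tests of size at most $\alpha+o(1)$, the smallest power over all $Q\in\mathcal M_m$ with $d(Q,\mathcal P)\ge\varepsilon$ is at most $\Phi(\Delta-z_\alpha)+o(1)$.
\end{itemize}
In particular, $n^*(\mathcal P)\sim z_\alpha^2V_m^2/(2R^2\log^4m)$.
\end{theorem}

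Part (a) requires no moments of $Q$. The least favourable alternatives have many random shocks of logarithmic size, a construction related to the lower bound of Rubinfeld and Servedio (2009).

\section{Some computational issues}

Check (C4) takes $m^{O(\log m)}$ operations. Let $\Psi'$ be the test in which it is replaced by
\begin{itemize}
\item[(C4$'$)] Every off-diagonal entry of $\widehat\Gamma$ is at most $L^4/\sqrt n$.
\end{itemize}
When $\Theta_m$ is a box, $\Psi'$ takes $O(nm^2)$ operations and needs no bootstrap.

\begin{theorem}\label{t4}
Theorem \ref{t3}(a) holds for $\Psi'$ with $\Phi(\Delta/4-z_\alpha)$ in place of $\Phi(\Delta-z_\alpha)$. Hence $\Psi'$ reaches the minimax power with at most $16+o(1)$ times as many observations.
\end{theorem}

We do not know whether the factor 16 is necessary for fast tests, or whether the logarithmic factors in Theorem \ref{t1} can be removed. The test of Theorem \ref{t1} is not computationally practical. Theorems \ref{t3} and \ref{t4} are asymptotic. Their thresholds were chosen for the proofs and have not been tuned for finite samples.

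\section*{Appendix}
\subsection*{Proofs}

We use four standard facts.
\begin{itemize}
\item[(F1)] $d\{CP(\nu),CP(\nu')\}\le\sum_z|\nu(z)-\nu'(z)|$. Along a segment of non-negative measures,
\[\frac{d}{du}CP(\nu+u\nu')=CP(\nu+u\nu')*\sum_z\nu'(z)(\delta_z-\delta_0).\]
\item[(F2)] The distance between a Poisson or binomial law and its unit shift is its largest atom. This is of exact order $(1+t)^{-1/2}$ for the Poisson law with mean $t$, and at most $(j+1)^{-1/2}$ for the sum of $j$ fair coins.
\item[(F3)] (Wu, 2000.) If $X\sim CP(\nu)$ and $g$ is bounded and positive on the support of $X$, then
\[E\,g(X)\log\frac{g(X)}{Eg(X)}\le\sum_z\nu(z)\,E\Bigl[\{g(X+z)-g(X)\}\log\frac{g(X+z)}{g(X)}\Bigr].\]
\item[(F4)] (von Bahr and Esseen, 1965.) For independent centred variables and $1\le p\le2$, $E|\sum\xi_j|^p\le2\sum E|\xi_j|^p$.
\end{itemize}

Until the end of the proof of Theorem \ref{t1} we assume $\log r\ge4$, which only affects constants, and we put
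\[\beta=1/(\sqrt m\log r),\qquad p=1+\beta,\qquad\phi(y)=y\log y-y+1.\]

\begin{lemma}\label{l1}
Let $P=CP(\nu)\in\mathcal M_m$, $0<u\le1$, $P(x)>0$ and $y_z=P(x-z)/P(x)$. Then
\[u\sum_z\nu(z)\phi(y_z)\le\log\frac{\max CP\{(1-u)\nu\}}{P(x)}.\]
\end{lemma}

\pf{Proof} Write $X=\sum_zY_zz+X'$, with $Y_z$ Poisson of mean $u\nu(z)$ and $X'\sim CP\{(1-u)\nu\}$, all independent. The conditional law of $(Y_z)$ given $X=x$ has density at most $\max CP\{(1-u)\nu\}/P(x)$ with respect to its unconditional law. So the right-hand side bounds the Kullback--Leibler divergence between the two. The conditional means are $u\nu(z)y_z$. Among laws with these means, the divergence is smallest for independent Poisson variables, and it then equals the left-hand side. \hfill$\Box$

\begin{lemma}\label{l2}
Let $P\in\mathcal M_m$ have at most $r$ non-zero intensities, of any size, and let $\delta\in(0,1)$ be fixed. There is a set $T_P$ with $P(T_P)\ge1-\delta$ and $(\#T_P)^\beta\|P\|_p^p\le C$.
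\end{lemma}

\pf{Proof} Deleting the shocks of intensity below $\delta/(2r)$ moves $P$ by at most $\delta/2$ and does not decrease $\|P\|_p$. We therefore assume that there are none, and look for a set of probability $1-\delta/2$. Let $h=\max CP(\nu/2)$ and $J(x)=\log\{h/P(x)\}\ge0$.

We first bound $J$. Put $\omega(z)=\{1+\nu(z)\}^{1/2}$. Among the shocks of $P$ and the unit vectors, choose $u_1,\ldots,u_m$ to maximize $|\det(u_1,\ldots,u_m)|\prod_j\omega(u_j)$. Let $\ell_j(x)$ be the coordinates of $x$ in this basis. By Cramer's rule, $|\ell_j(z)|\omega(z)\le\omega(u_j)$ for every shock $z$ of $P$, so $\var\ell_j(X)\le r\omega(u_j)^2$. By linear independence and (F2), $h\le\prod_j\{C/\omega(u_j)\}$.

For $\rho\ge1$, let $B$ be the set of integer points with $|\ell_j(x)-E\ell_j(X)|\le\rho\,\omega(u_j)$ for all $j$. Then $P(B^c)\le mr/\rho^2$. The lattice generated by the $u_j$ has index at most $m^{m/2}$, by Hadamard's inequality, so $h\,\#B\le(C\sqrt m\rho)^m$. Therefore
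\[P(J>t)\le mr/\rho^2+(C\sqrt m\rho)^me^{-t}.\]
Taking $C\sqrt m\rho=e^{t/(2m)}$ gives $P(J>t)\le Cm^2re^{-t/m}$; this bound is trivial if that choice makes $\rho<1$. Hence $EJ^2\le Cm^2\log^2r$.

Next, let $\psi(t)=\log EP(X)^t$ for $0\le t\le\beta$, and let $E_t$ denote expectation under the law proportional to $P^{1+t}$. Fact (F3) with $g=P^t$, after the substitution $x\to x-z$, gives
\[t\psi'(t)-\psi(t)\le t\,E_t\sum_z\nu(z)\,y_z(y_z^t-1)\log y_z .\]
Lemma \ref{l1} gives $\sum_z\nu(z)\phi(y_z)\le2J$. Since $\nu(z)\ge\delta/(2r)$, it follows that $e+y_z\le W:=Cr(1+J)$. For all $y\ge0$,
\[y(y^t-1)\log y\le Ct\,\phi(y)(e+y)^t\log(e+y).\]
Also $W^t\log W\le W^{2/\log r}\log r$, because $t\le1/\log r$. Thus
\[t\psi'(t)-\psi(t)\le Ct^2(\log r)\,E_t\bigl(JW^{2/\log r}\bigr).\]
The weight $P^t$ is a decreasing function of $J$, so replacing $E_t$ by $E$ can only increase the last expectation. By the Cauchy--Schwarz and Jensen inequalities it is at most $(EJ^2)^{1/2}(EW)^{2/\log r}\le Cm\log r$.

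We have shown that $\{\psi(t)/t\}'\le Cm\log^2r$. As $t\to0$, $\psi(t)/t\to-\mathcal H$, where $\mathcal H$ is the entropy of $P$. Integration gives
\[\log\|P\|_p^p=\psi(\beta)\le-\beta\mathcal H+C.\]
So $U=\beta\{\log P(X)+\mathcal H\}$ has mean zero and $Ee^U\le C$, whence $EU_-=EU_+\le C$. By Markov's inequality, $T_P=\{U\ge-2C/\delta\}$ has probability at least $1-\delta/2$. Its atoms are at least $\exp\{-\mathcal H-2C/(\delta\beta)\}$, so $(\#T_P)^\beta\le\exp(\beta\mathcal H+2C/\delta)$. \hfill$\Box$

\begin{lemma}\label{l3}
There are an integer $w\le m^C$ and a list of laws on $\mathbb Z^m$, of logarithmic cardinality at most $m^C\log(r\Lambda)$, with the following property. For every $Q=CP(\nu)\in\mathcal M_m$ with means at most $3r\Lambda$, some $K$ in the list satisfies
\begin{itemize}
\item[(i)] $d(Q*K,Q)\le\varepsilon/8$;
\item[(ii)] $CP(\nu/w)*K\ge e^{-1}\delta_{x_0}*K$ pointwise, for some $x_0\in\mathbb Z^m$;
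\item[(iii)] $(Q*K)(T)\ge1/2$ for some $T$ with $(\max K)\,\#T\le\exp(Cm\log^2m)$.
\end{itemize}
\end{lemma}

\pf{Proof} The function $s(x)=d(Q*\delta_x,Q)$ is even and subadditive on $\mathbb Z^m$.

\emph{Step 1: the shocks that move $Q$ have small total intensity.} Choose $M=Cm\log m$ so that $m\log\{e(M+1)\}\le M/2$. We claim that
\begin{equation}\label{strength}
\nu\{z:s(z)\ge u\}\le2M/u^2,\qquad u>0.
\end{equation}
Call this set $A$, and assume $\nu(A)>0$. Let $\pi=\nu|_A/\nu(A)$, $F=CP(M\pi)$ and $j=\lfloor\nu(A)/M\rfloor$. Then $F^{*j}$ is a convolution factor of $Q$.

Apply Lemma \ref{l1} to $F$ with $u=1$ and average over $x\sim F$. We obtain
\[M\sum_z\pi(z)\,KL(F*\delta_z\,\|\,F)\le\text{entropy of }F\le m\log\{e(M+1)\}\le M/2,\]
because each coordinate has mean at most $M$. By Pinsker's inequality, $d(F*\delta_z,F)\le1/2$ for some $z\in A$.

We now use the coupling of Mineka (1973). The measure $g(x)=\min\{F(x),F(x+z)\}$ has mass at least $1/2$, and $(g+g*\delta_z)/2\le F$. So, with probability at least $1/2$, a draw from $F$ contains an independent fair coin multiplied by $z$. If $B$ is binomial with parameters $(j,1/2)$, then (F2) gives
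\[u\le s(z)\le E(B+1)^{-1/2}\le\{2/(j+1)\}^{1/2}\le\{2M/\nu(A)\}^{1/2}.\]
This proves (\ref{strength}).

\emph{Step 2: generators.} Run through the shocks of $Q$ in increasing order of $s$. Keep a shock unless it is a combination, with coefficients in $\{0,\pm1\}$, of those already kept. The kept vectors $v_1,\ldots,v_k$ have distinct subset sums, all in $\{0,\ldots,k\}^m$. Hence $2^k\le(k+1)^m$ and $k\le k_0=Cm\log m$.

Every shock can be written as $z=\sum_jc_j(z)v_j$, with $c_j(z)\in\{0,\pm1\}$ and $c_j(z)=0$ unless $s(v_j)\le s(z)$. Thus $X=\sum_jU_jv_j$ with $U_j=\sum_zY_zc_j(z)$, and (\ref{strength}) gives $\var U_j\le2M/s(v_j)^2$.

\emph{Step 3: the kernel.} Let $t_j$ be the integer power of 2 with
\[8k_0s(v_j)/\varepsilon\le t_j<16k_0s(v_j)/\varepsilon.\]
Then $\var(t_jU_j)\le A_0^2$, with $A_0\le m^C$ not depending on $Q$. Let $K$ be the law of $\sum_j\xi_jv_j$, where the $\xi_j$ are independent integers with $P(\xi_j=i)\propto e^{-t_j|i|}$. Fact (F2), applied to one marginal, gives $c(r\Lambda)^{-1/2}\le s(v_j)\le1$. So the number of possible kernels is as stated.

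Since $E|\xi_j|\le1/t_j$, we have $d(Q*K,Q)\le\sum_js(v_j)/t_j\le\varepsilon/8$, which is (i). For all integers $c_j$ and all $x$,
\begin{equation}\label{dom}
K\Bigl(x+\sum_jc_jv_j\Bigr)\ge\exp\Bigl(-\sum_jt_j|c_j|\Bigr)K(x).
\end{equation}
Take $w=\lceil k_0^2A_0^2\rceil$. Define $U_j'$ like $U_j$ but with intensities $\nu/w$, and let $c_j$ be an integer median of $U'_j$. Then $E\sum_jt_j|U_j'-c_j|\le k_0A_0/\sqrt w\le1$. Now (\ref{dom}) and Jensen's inequality give (ii), with $x_0=\sum_jc_jv_j$.

For (iii), with probability at least $1/2$ all the numbers $t_j|U_j+\xi_j-EU_j|$ are at most $2k_0(A_0+1)$. This region of $\mathbb Z^k$ is covered by $m^{Ck_0}$ translates of the box $\{c:0\le c_j<1/t_j\}$. Apply (\ref{dom}) at a maximizer of $K$. It shows that the image of the box under $c\mapsto\sum_jc_jv_j$ has at most $e^k/\max K$ points. Take for $T$ the image of the region. \hfill$\Box$

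\pf{Proof of Proposition \ref{p1}} Let $N=\lceil m^{C_1/\beta}\rceil$, with $C_1$ to be fixed below. For each $K$ in the list of Lemma \ref{l3}, let $\kappa=\max K$ and $\xi\sim K$. We put the following functions in $\mathcal F(P)$.
\begin{itemize}
\item The function $I_A(x)-EI_A(x+\xi)$, where $A=\{P>P*K\}$.
\item The functions $Ef(x+\xi)$, where
\[f=\operatorname{sign}(u)\,|u/\kappa|^\beta,\qquad u=F_1*\cdots*F_w*K-P*K,\]
and each $F_j$ is the empirical law of $N$ integer points of $[0,9Nmr\Lambda]^m$.
\end{itemize}
These functions take values in $[-1,1]$, since $|u|\le\kappa$. Their number satisfies the stated bound.

Given $Q$, take $K$ from Lemma \ref{l3} and write $\widetilde P=P*K$, $\widetilde Q=Q*K$. If $d(\widetilde P,P)>\varepsilon/4$, the first function has $Pg>\varepsilon/4$ and $|Qg|\le\varepsilon/8$, and we are done.

Otherwise $d(\widetilde P,\widetilde Q)\ge5\varepsilon/8$. Take $T_P$ from Lemma \ref{l2} with $\delta=\varepsilon/8$. Then $\widetilde P(T_P^c)\le3\varepsilon/8$, so $\sum_{T_P}(\widetilde P-\widetilde Q)_+\ge\varepsilon/4$. H\"older's inequality gives
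\[\|\widetilde P-\widetilde Q\|_p\ge(\varepsilon/4)(\#T_P)^{-\beta/p}\ge c\|P\|_p\ge c\|\widetilde P\|_p.\]
By the triangle inequality there is a constant $\zeta\in(0,1)$ with
\begin{equation}\label{gap}
\|\widetilde P-\widetilde Q\|_p\ge3\zeta\|\widetilde Q\|_p .
\end{equation}

Let $F=CP(\nu/w)$. We replace the factors of $Q=F^{*w}$ one at a time. Put
\[G_j=F_1*\cdots*F_j*F^{*(w-j)}*K,\qquad B_j=F_1*\cdots*F_{j-1}*F^{*(w-j)}*K.\]
Then $G_0=\widetilde Q$, $G_{j-1}=F*B_j$ and $G_j=F_j*B_j$. Since $K$ is a factor of $B_j$, Lemma \ref{l3}(ii) gives $\|B_j\|_p\le e\|G_{j-1}\|_p$.

Suppose that $F_1,\ldots,F_{j-1}$ have been chosen, and let $F_j$ be the empirical law of $N$ draws from $F$. Apply (F4) at each point of $\mathbb Z^m$ and sum. As the norm is translation invariant,
\[E\|G_j-G_{j-1}\|_p^p\le8N^{-\beta}\|B_j\|_p^p .\]
By Markov's inequality there is a realization whose points lie in $[0,9Nmr\Lambda]^m$ and for which
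\[\|G_j-G_{j-1}\|_p\le e(24N^{-\beta})^{1/p}\|G_{j-1}\|_p.\]
Since $N^{-\beta}\le m^{-C_1}$ and $w\le m^C$, a large $C_1$ ensures that $\|G_w-\widetilde Q\|_p\le\zeta\|\widetilde Q\|_p$.

Now let $u=G_w-\widetilde P$, and let $f$ and $g(x)=Ef(x+\xi)$ be as above. By (\ref{gap}), $\|u\|_p\ge2\zeta\|\widetilde Q\|_p$. The norm of $f$ dual to $\|\cdot\|_p$ is $\kappa^{-\beta}\|u\|_p^\beta$. Therefore
\[Qg-Pg=\sum f\,(\widetilde Q-\widetilde P)\ge\kappa^{-\beta}\|u\|_p^\beta\bigl(\|u\|_p-\zeta\|\widetilde Q\|_p\bigr)\ge\zeta^2\kappa^{-\beta}\|\widetilde Q\|_p^p .\]
By Lemma \ref{l3}(iii) and H\"older's inequality,
\[\kappa^{-\beta}\|\widetilde Q\|_p^p\ge\tfrac14(\kappa\,\#T)^{-\beta}\ge\tfrac14\exp(-C\beta m\log^2m).\]
Finally, $\beta m\log^2m\le\sqrt m\log m$ because $r\ge m$. \hfill$\Box$

\pf{Proof of Theorem \ref{t1}} Reject if some sample mean exceeds $2r\Lambda$. The marginals are Poisson, so by Chebyshev's inequality this step errs with probability $O(m/n)$, both under $H_0$ and when some mean of $Q$ exceeds $3r\Lambda$.

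Let $\eta=\exp(-C\sqrt m\log m)$ be the bound in Proposition \ref{p1}. By (F1), $\mathcal P$ has an $(\eta/16)$-net $\mathcal P'\subset\mathcal P$ with $\log\#\mathcal P'\le Cr\{m+\log(r\Lambda/\eta)\}$. Let $\mathcal F$ be the union of the sets $\mathcal F(P)$, $P\in\mathcal P'$. Reject also if
\[\min_{P\in\mathcal P'}\max_{g\in\mathcal F}\Bigl|\frac1n\sum_{j=1}^ng(X_j)-Pg\Bigr|>\eta/2 .\]
If $n\ge C\eta^{-2}\log(2\#\mathcal F)$, Hoeffding's inequality shows that, with probability at least $1-\alpha/2$, all these averages are within $\eta/4$ of their expectations. The statistic is then at most $3\eta/8$ under $H_0$, and at least $3\eta/4$ under the remaining alternatives. \hfill$\Box$

\pf{Proof of Theorem \ref{t2}} \emph{Upper bound.} As in the last proof, we may assume that the means are $O(m\Lambda)$. Let $k_2,k_3$ be the second and third factorial cumulants of $|X|$. Then
\[\rho=(m-2)k_2-k_3=\sum_z\nu(z)\,|z|(|z|-1)(m-|z|)\]
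vanishes under $H_0$. It is at least the total intensity of the shocks other than $e_1,\ldots,e_m,\one$. Moreover, if $\sigma_{12}$ is the covariance of the first two coordinates, then $\sigma_{12}$ and $EX_i-\sigma_{12}$ are within $\rho$ of $\nu(\one)$ and $\nu(e_i)$. By Chebyshev's inequality, $(m\Lambda)^C$ observations estimate all these quantities to within $c\varepsilon/m$. By (F1), such estimates decide between $H_0$ and $H_1$.

\emph{Lower bound.} Let $1\le n\le\min\{\sqrt\Lambda/m^4,e^{\sqrt m/16}\}$, so that $\Lambda\ge m^8$. Let $P=CP(\nu_0)$ be the common shock law with all $m+1$ intensities equal to $\Lambda$. Form $k=\lfloor m/3\rfloor$ disjoint blocks of three coordinates. Let $\nu_1$ be $4\Lambda$ times the uniform law on the vectors of $\{0,1\}^m$ that have an even sum in every block. The coordinates of such a vector are pairwise independent fair coins. Hence, for $i\ne j$, both $\nu_0$ and $\nu_1$ give mass $2\Lambda$ to $\{z_i=1\}$ and mass $\Lambda$ to $\{z_i=z_j=1\}$.

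Let $B$ be uniform on $\{0,1\}^m$ and put $F=CP(\nu_1)*B$. We first show that
\begin{equation}\label{clt}
d(F,P)\le Cm^3/\sqrt\Lambda .
\end{equation}
Let $v$ have exactly two ones, both in the same block. The shocks of $\nu_1$ that equal $0$ or $v$ on that block have total intensity $2\Lambda$, and they choose between the two by an independent fair coin. By (F2), a shift by $v$ moves $CP(\nu_1/6)$ by at most $C/\sqrt\Lambda$. The same holds for a shift by $e_i$ when $i$ is in no block. Every $2e_i$ is a signed sum of at most three such vectors.

Put $\nabla_i=\delta_{e_i}-\delta_0$. Then $B*\nabla_i$ is the convolution of $(\delta_{2e_i}-\delta_0)/2$ with a probability law. It follows that
\begin{equation}\label{smooth}
\|CP(\nu_h/6)*B*\nabla_i\|_1\le C/\sqrt\Lambda
\end{equation}
for $h=1$. For $h=0$ this is immediate from (F2). In particular, $F$ and $P$ are within $Cm/\sqrt\Lambda$ of $CP(\nu_1)*B^{*3}$ and $CP(\nu_0)*B^{*3}$, respectively.

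We interpolate between the last two laws by $\nu_u=u\nu_1+(1-u)\nu_0$ and use (F1). For a shock $z$, the measure $\delta_z-\delta_0$ equals
\[\sum_iz_i\nabla_i+\sum_{i<j}z_iz_j\nabla_i*\nabla_j+\sum_{i<j<l}z_iz_jz_l\,\nabla_i*\nabla_j*\nabla_l*(\text{a point mass}).\]
The first two sums cancel on integration against $\nu_1-\nu_0$. For every $u$, the law $CP(\nu_u)*B^{*3}$ has three factors $CP(\nu_h/6)*B$, for $h=0$ or $h=1$. By (\ref{smooth}), the derivative in $u$ has $\ell^1$ norm at most $C\Lambda m^3\Lambda^{-3/2}$. This proves (\ref{clt}).

Now let $t=\sqrt m/4$ and $N=\lceil te^{t/4}\rceil\ge nt$. Draw $Z_1,\ldots,Z_N$ independently from $B$, and put
\[Q_Z=CP\Bigl(\nu_1+\frac tN\sum_{l=1}^N\delta_{Z_l}\Bigr)\in\mathcal M_m .\]

\emph{Every $Q_Z$ is far from every $P_\theta$.} Suppose first that $\lambda_i+\lambda_j\le\sqrt\Lambda$ for some $i\ne j$. Under $P_\theta$, the difference of these two coordinates lies in an interval of length $\Lambda^{1/3}$ with probability $1-o(1)$. Under $Q_Z$ its atoms are $O(\Lambda^{-1/2})$, so the interval has probability $o(1)$.

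Otherwise every block contains an $i$ with $\lambda_i\ge\sqrt\Lambda/2$. Under $P_\theta$, the vector of the $k$ block parities is then within $ke^{-\sqrt\Lambda}$ of the uniform law. Under $Q_Z$, with probability $1-o(1)$, it is a sum of at most $2t$ of $N$ fixed vectors, and so lies in a set of at most $(N+1)^{2t}\le2^{k/2}$ points. In both cases $d(Q_Z,P_\theta)\to1$, uniformly in $Z$ and $\theta$.

\emph{The mixture is close to $P^n$.} Each label $l$ occurs in each observation an independent Poisson number of times, with mean $t/N$. Call $l$ private to an observation if it occurs once there and nowhere else. This has probability $(t/N)e^{-nt/N}\ge t/(eN)$. So all $n$ observations have a private label, except with probability at most $ne^{-t/e}\to0$.

Select one private label for each observation. Condition on the occurrence counts and on the $Z_l$ that were not selected. The observations are then independent, with laws $F*\delta_{W_j}$, where the $W_j$ are sums of the other $Z_l$ and $E|W_j|\le mt$. By (\ref{clt}) and (F2),
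\[d(E_ZQ_Z^n,P^n)\le o(1)+Cn(m^3+mt)/\sqrt\Lambda\to0.\]
The two error probabilities of any test therefore add up to at least $1-o(1)>2\alpha$. \hfill$\Box$

\medskip
From now on (\ref{regime}) is in force.

\begin{lemma}\label{l4}
Let $\nu$ be supported on $\{|z|\le2H\}$. Suppose that the means $\mu_i$ of $Y\sim CP(\nu)$ and the non-random weights $w_i$ lie in a fixed compact subset of $(0,\infty)$. Put
\[s=\sum_z\nu(z)|z|(|z|-1),\qquad v=\sum_iw_i^2\mu_i,\qquad\sigma=\sum_z\nu(z)\Bigl\{(w\cdot z)^2-\sum_iw_i^2z_i\Bigr\}.\]
Let $G$ be computed as in (\ref{G}), with $Y$ in place of $X^\circ$, from $n'\sim n$ copies of $Y$. If $s=O(L^2)$, then $\sqrt{n/2}\,(G-\sigma)/v$ is asymptotically standard normal. If $s/L^2\to\infty$, then $G/\sigma\to1$ in probability.
\end{lemma}

\pf{Proof} We have $EG=\sigma\asymp s$ and $v\asymp m$. The cumulants of $w\cdot Y$ satisfy $k_2=v+\sigma$ and $k_j\le C_j(m+H^{j-2}s)$. The sample mean in $G$ has variance $O\{(m+s)/n\}$.

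In the first case $k_j/k_2^{j/2}\to0$ for each $j\ge3$, so all standardized moments of $w\cdot Y$ tend to the normal ones. Lyapunov's theorem applies to the sample variance, and the sample mean contributes a negligible fluctuation. In the second case $\var G\le C\{(m+s)^2+H^2s\}/n=o(s^2)$, because $m^2/n\asymp L^4$. \hfill$\Box$

\begin{lemma}\label{l5}
Let $Y\sim\Pi_\lambda$ with all $\lambda_i>0$, let $A>0$, and let $\nu=\sum_S\nu_S\delta_{I_S}$. Put $f_S(x)=\prod_{i\in S}x_i/\lambda_i$, $\varphi_S=\min(f_S,A)$, $t_S=1-E\varphi_S(Y)$ and
\[g_S=\sum_{S'}\nu_{S'}E\{\varphi_S(Y+I_{S'})-\varphi_S(Y)\}.\]
Then $t_S\le P\{f_S(Y+I_S)>A\}$, and
\[d\{\Pi_\lambda*CP(\nu),\Pi_\lambda\}\le\sum_S\nu_St_S+\frac12\Bigl(\sum_S\nu_Sg_S\Bigr)^{1/2}.\]
\end{lemma}

\pf{Proof} The function $f_S$ is the density of $Y+I_S$ with respect to the law of $Y$. This gives the bound on $t_S=E(f_S-A)_+$. By (F1), twice the distance is at most
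\[E\Bigl|\sum_S\nu_S(f_S-1)\Bigr|\le2\sum_S\nu_St_S+\Bigl(\var\sum_S\nu_S\varphi_S\Bigr)^{1/2}.\]
The functions $\varphi_S$ and $f_{S'}-\varphi_{S'}$ are increasing, so they are non-negatively correlated (Harris, 1960). Hence
\[\cov(\varphi_S,\varphi_{S'})\le\cov(\varphi_S,f_{S'})=E\{\varphi_S(Y+I_{S'})-\varphi_S(Y)\},\]
and the variance is at most $\sum_S\nu_Sg_S$. \hfill$\Box$

\pf{Proof of Theorems \ref{t3}(a) and \ref{t4}} Let $A=n/L^{12}$ for $\Psi$ and $A=\sqrt n/L^{12}$ for $\Psi'$.

\emph{Size.} Under $P_\theta$, except with probability $n(1-e^{-b})^m$, each observation has $\min X=Y_0$ and $X^\circ=(Y_1,\ldots,Y_m)$. Check (C1) holds with probability tending to one by the Poisson tail bound. So does (C2), by Hoeffding's inequality and $E\|\widehat\lambda-\lambda\|^2\le bm/n_0$.

In (C3) the first quantity is $O_P(n_0^{-1/2})$, and the next two are centred with variance $O(m/n_0)$. The off-diagonal entries and the row sums of $\widehat\Gamma$ are centred. By the Marcinkiewicz--Zygmund inequality, their norms of order $\lceil L\rceil$ are at most $CL^3n_0^{-1/2}$ and $CL^3(m/n_0)^{1/2}$, respectively. Markov's inequality and a union bound give (C3) and (C4$'$).

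The sets in (C4) have size $O(L)$, so they are among $\exp\{O(L^2)\}$ fixed sets. With $\lambda$ in place of $\widehat\lambda$, each averaged variable lies in $[0,n/L^{12}]$ and has mean at most 1. By Bernstein's inequality its average exceeds $1+L^{-3}/2$ with probability at most $e^{-cL^5}$. Using $\widehat\lambda$ changes it by a factor $1+O_P(\tau L)$. This gives (C4). Finally, Lemma \ref{l4} with $s=0$, applied given the pilot sample, shows that $T_n$ is asymptotically standard normal.

\emph{Power.} Take any sequence of alternatives $Q$. We may pass to a subsequence along which the probability of acceptance has a positive limit. We use the following remark repeatedly. If acceptance requires a statistic to be at most $t$, and the statistic is within $o_P(t)$ of a non-random number, then that number is eventually at most $2t$. For a family of statistics, we apply the remark to the member with the largest such number.

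An infinitely divisible law on $\mathbb N_0^m$ is a shift of some $CP(\nu)$, and we now call any $z$ with $\nu(z)>0$ a shock. By (C2), each coordinate vanishes with probability at least $c_0=e^{-2b}/3$. So there is no shift, and $\nu\{z_i>0\}\le C$ for each $i$.

\emph{Step 1: large shocks are rare.} Condition on the first observation in (C1). This gives an interval $I$ of length $2H$ with $Q(|X^\circ|\notin I)=O(1/n)$. Call $z$ large if $|z^\circ|>2H$, and let $\rho$ be the smaller of 1 and the total intensity of the large shocks. If $\rho>0$, take a measure $\nu'\le\nu$ of mass $\rho$ on the large shocks, and let $X'\sim CP(\nu-\nu')$ and $Z\sim\nu'/\rho$ be independent.

With probability at least $c_0$, $X'$ vanishes at a coordinate where $Z$ is smallest. In that case $|(X'+Z)^\circ|=|X'^\circ|+|Z^\circ|$, so one of $|X'^\circ|$ and $|(X'+Z)^\circ|$ is outside $I$. The law $Q$ is a mixture in which the laws of $X'$ and $X'+Z$ have weights $e^{-\rho}$ and $\rho e^{-\rho}$. Hence $Q(|X^\circ|\notin I)\ge c_0\rho/e$, and $\rho=O(1/n)$.

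Let $Y$ and $Y_0$ be the sums of $z^\circ$ and of $\min z$ over the occurrences of the shocks that are not large. Write $Y\sim CP(\widetilde\nu)$, with mean $\mu$ and with $s$ as in Lemma \ref{l4}. The number $F$ of non-zero coordinates of $Y$ has mean at most $(1-c_0)m$. One more shock increases $F$ by at most the size of its support. These sizes are at most $2H$, and their $\widetilde\nu$-integral is at most $Cm$. Fact (F3) with $g=e^{tF}$, integrated as in Lemma \ref{l2}, gives
\[\log Ee^{t(F-EF)}\le Ct^2Hm,\qquad0\le t\le1/(2H).\]
Thus $P(F=m)\le e^{-cm/H}=o(1/n)$.

Consequently, with probability tending to one, $(X^\circ,\min X)=(Y,Y_0)$ in every observation that has no large shock. The set of observations that have one is independent of the pairs $(Y,Y_0)$ and has size $O_P(1)$. With probability tending to one it misses the pilot sample.

\emph{Step 2: the statistic $T_n$.} Since $\var Y_i\le2H\mu_i$, check (C2) forces $\mu\in[a/2,2b]^m$. Then $E\|\widehat\lambda-\mu\|^2\le CmH/n_0=o(\tau^2)$ for the pilot mean of $Y$. Define $\gamma$ by $P(Y_0=0)=e^{-\gamma}$. By (C2), $(\mu,\gamma)$ is within $2\tau$ of $\Theta_m$, so $V(\mu)\le\{1+o(1)\}V_m$.

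Let $G'$ be the statistic (\ref{G}) computed from the non-pilot observations without a large shock. Adding observations cannot decrease the sum of squares about the mean, and on acceptance all $|X_j^\circ|$ are $O(m)$. Hence, on acceptance,
\[G\ge\{1-O_P(1/n)\}G'-O_P(m/n).\]
Apply Lemma \ref{l4} given the pilot sample and the set of omitted observations. It shows first that $s=O(L^2)$, since otherwise the acceptance probability would tend to zero along a subsequence. It then shows that
\begin{equation}\label{acc}
P(\text{acceptance})\le\Phi\bigl(z_\alpha-\sqrt{n/2}\,\sigma/V_m\bigr)+o(1),
\end{equation}
where $\sigma$ is computed from $\widetilde\nu$ with the weights $D(\mu_i)$. It remains to prove that
\begin{equation}\label{sig}
\sigma\ge\{R-o(1)\}\log^2A .
\end{equation}
Indeed, $\log A\sim L$ for $\Psi$ and $\log A\sim L/2$ for $\Psi'$, so (\ref{acc}) and (\ref{sig}) give both theorems.

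\emph{Step 3: the form of $\nu$.} As $s=O(L^2)$, the three quantities $\var|Y|$, $\sum_z\widetilde\nu(z)|z|^4$ and the squared Frobenius norm of the covariance matrix of $Y$ are at most $m^{1+o(1)}$. Also $\var Y_i=O(L^2)$. So $\widehat c$, the trace and any given row sum have variance at most $m^{-1+o(1)}=o(\tau^2)$. The four quantities in (C3) estimate, in order,
\[e^{-\gamma}\nu\{\min z\ge2\},\quad e^{-\gamma}\!\!\sum_{\min z\ge1}\!\!\nu(z)|z^\circ|,\quad\sum_z\widetilde\nu(z)\sum_iz_i(z_i-1),\quad\sum_z\widetilde\nu(z)z_i(|z|-1),\]
where large shocks are left out of the first two. All are therefore at most $2\tau$, the last one for every $i$.

Put $\lambda_i=\widetilde\nu(e_i)$, and $\nu_S=\widetilde\nu(I_S)$ for $\#S\ge2$. The first three bounds and (F1) show that $Q$ is within $O(\tau)$ of $P_{(\lambda,\gamma)}*CP(\sum_S\nu_S\delta_{I_S})$. The last bound gives
\[\sum_{S\ni i}\nu_S\le\mu_i-\lambda_i\le2\tau .\]
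As $\sum_i(\mu_i-\lambda_i)\le s$, we get $\|\mu-\lambda\|^2\le2\tau s\to0$. Hence $d(P_{(\lambda,\gamma)},\mathcal P)\to0$, by the formula for the Hellinger distance between Poisson laws.

\emph{Step 4: light shocks do not move the law.} Call $S$ light if $\sum_{i\in S}D(\lambda_i)\le\log A-L^{3/4}$, and heavy otherwise. Light sets have size $O(L)$. We apply Lemma \ref{l5} to the light sets, writing $Y'\sim\Pi_\lambda$ for the vector in that lemma.

The variable $\log f_S(Y'+I_S)$ is a sum of independent terms, with mean $\sum_{i\in S}D(\lambda_i)$ and fourth central moment at most $C(\#S)^2$. So $t_S\le C(\#S)^2/L^3$, and $\sum_S\nu_St_S\le Cs/L^3=O(1/L)$.

For $\Psi$, every light set is examined in (C4), with probability tending to one. The pilot average of $\varphi_S(Y)$ has variance at most $L^{-11}E\varphi_S(Y)$, and $\widehat\lambda_i/\lambda_i=1+O_P(\tau)$ uniformly in $i$. Therefore $E\varphi_S(Y)\le1+2L^{-3}$. On the other hand, the light shocks that meet $S$ have total intensity $O(\tau L)=o(1)$. Using monotonicity and the event that exactly one of them occurs,
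\[E\varphi_S(Y)\ge1-t_S+g_S/2.\]
Thus $g_S\le4L^{-3}+2t_S$.

For $\Psi'$, let $\Gamma_{ij}=\sum_z\widetilde\nu(z)z_iz_j$ for $i\ne j$. Its estimate has variance at most $C(1+H^2\Gamma_{ij})/n_0$, and $H^2/n_0\asymp L^5/\sqrt n$. So (C4$'$) forces $\Gamma_{ij}\le L^6/\sqrt n$. In $g_S$, a set $S'$ with $S'\cap S=\{i\}$ contributes at most $\nu_{S'}/\lambda_i$, and a set that meets $S$ at least twice contributes at most $A\nu_{S'}$. Hence
\[g_S\le CL\tau+CAL^8/\sqrt n=O(L^{-4}).\]

In both cases $\sum_S\nu_Sg_S\to0$, because $\sum_S\nu_S\le s=O(L^2)$. By Lemma \ref{l5}, deleting the light shocks changes the law by $o(1)$. If $\rho'$ is the total intensity of the heavy shocks, it follows that
\[\varepsilon\le d(Q,\mathcal P)\le1-e^{-\rho'}+o(1),\]
that is, $\rho'\ge R-o(1)$. Each heavy set contributes at least $\{1-o(1)\}\nu_S\log^2A$ to $\sigma$. This proves (\ref{sig}). \hfill$\Box$

\pf{Proof of Theorem \ref{t3}(b)} Fix $\eta>0$ and $R'>R$. Choose $(\mu,\gamma)\in\Theta_m$ with $V(\mu)\sim V_m$, and put
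\[q_i=(1+3\eta)L\,\mu_iD(\mu_i)/V(\mu)\asymp L/m,\qquad\lambda=\mu-R'q,\qquad N=\lceil n^{1+\eta}\rceil .\]
Let $\pi$ be the law of independent Bernoulli coordinates with means $q_i$. Draw $Z_1,\ldots,Z_N$ independently from $\pi$, and define
\[Q_Z=\Pi_\lambda*CP\Bigl(\frac{R'}N\sum_l\delta_{Z_l}\Bigr),\qquad\overline Q=\Pi_\lambda*CP(R'\pi).\]
The alternatives are the laws $Q_Z*CP(\gamma\delta_{\one})\in\mathcal M_m$. Adding the common shock is a randomization of the data, so it can be omitted in Steps 2 and 3.

\emph{Step 1: the alternatives are far from $\mathcal P$.} Let
\[W=\Bigl\{x:\max_l\prod_i(x_i/\lambda_i)^{Z_{li}}>n^{1+2\eta}\Bigr\}.\]
This is an increasing set, and $\Pi_\lambda(W)\le Nn^{-1-2\eta}\to0$ by Markov's inequality. For $Y\sim\Pi_\lambda$, the variable $\sum_iZ_{li}\log\{(Y_i+1)/\lambda_i\}$ has mean $\{1+3\eta+o(1)\}L$ and variance $O(L)$. Therefore $Q_Z(W)\ge1-e^{-R'}-o_P(1)$.

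Since $\|q\|\to0$ and $E|Z_1|^2=O(L^2)$, the Euclidean norm of $N^{-1}\sum_lZ_l$ and the Frobenius norm of $N^{-1}\sum_lZ_l^\top Z_l$ tend to zero in probability. Thus the mean of $Q_Z$ is within $o_P(1)$ of $\lambda$, and its covariance matrix has operator norm at most $b+o_P(1)$.

Take any sequence $\lambda'\in[a,b]^m$, and argue along subsequences. If $\|\lambda'-\lambda\|$ is bounded, so is $\chi^2(\Pi_{\lambda'}\|\Pi_\lambda)$, and then $\Pi_{\lambda'}(W)\to0$. If $\|\lambda'-\lambda\|\to\infty$, Chebyshev's inequality for $(\lambda'-\lambda)\cdot X$ gives $d(Q_Z,\Pi_{\lambda'})\to1$. Under all the laws involved, the map $x\mapsto x^\circ$ removes exactly the common shock with probability $1-o(1)$. As $1-e^{-R'}>\varepsilon$, the alternative is at distance at least $\varepsilon$ from $\mathcal P$ with probability tending to one.

\emph{Step 2: $d(E_ZQ_Z^n,\overline Q^n)\to0$.} Let $k_0=\lfloor L\rfloor$. With probability $1-o(1)$, no observation contains more than $k_0$ of the random shocks. Split its $\Pi_\lambda$ part into $k_0$ independent pieces, and attach one piece to each such shock. The sample is then a randomized function of $M=nk_0$ vectors
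\[U_t=Z_{l_t}+\xi_t,\qquad\xi_t\sim\Pi_{\lambda/k_0},\]
with independent uniform labels $l_t$. It suffices to show that the $U_t$ are within $o(1)$ of independent draws from their marginal law $F$.

Fix an integer $j>2/\eta$. Some label is used more than $j$ times with probability at most $N(M/N)^{j+1}\to0$. So we may modify the process by using a fresh draw from $\pi$ whenever a label has already been used $j$ times.

Given the past labels and vectors, the next vector has density $N^{-1}\sum_lh_l$ with respect to $F$, where $h_l$ is the predictive density for label $l$. Given the past labels alone, the $h_l$ are independent with mean 1, and each is a product of independent factors, one for each coordinate.

In coordinate $i$, the $\chi^2$ divergence between the noise shifted by one and the noise is $k_0/\lambda_i\le CL$. So the posterior probability $\widehat q_i$ that $Z_{li}=1$, after at most $j$ uses, satisfies $E\widehat q_i^{\,2}\le q_i^2(CL)^j$. The predictive law of that coordinate is at $\chi^2$ divergence at most $CL(\widehat q_i-q_i)^2$ from the marginal law. Therefore
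\[E\,F(h_l^2)\le\prod_i\{1+q_i^2(CL)^{j+1}\}\le2\]
for large $m$. The expected $\chi^2$ divergence of the next vector from $F$ is thus at most $1/N$. By convexity and the chain rule, the total Kullback--Leibler divergence is at most $M/N\to0$.

\emph{Step 3: the power against $\overline Q^n$.} Condition the number $K$ of random shocks in an observation to be at most $L$. This changes $\overline Q$, and the first two moments of $K$, by $o(1/n)$. Given $K=k$ the coordinates are independent. The generating function of coordinate $i$, evaluated at $1+u$, is
\[e^{\mu_iu}\cdot e^{-R'q_iu}(1+q_iu)^k=e^{\mu_iu}\sum_jc_j(k)u^j,\]
where $c_0(k)=1$, $c_1(k)=(k-R')q_i$ and $|c_j(k)|\le\{(k+R')q_i\}^j/j!$.

By the orthogonality of the Charlier polynomials, the densities for $k$ and $k'$ with respect to the Poisson law of mean $\mu_i$ have inner product $\sum_jj!\,c_j(k)c_j(k')/\mu_i^j$. Multiply over $i$, and put
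\[\omega=\sum_iq_i^2/\mu_i=(1+3\eta)^2L^2/V(\mu).\]
With $K'$ an independent copy of $K$, we obtain
\[1+\chi^2(\overline Q\|\Pi_\mu)=E\exp\{\omega(K-R')(K'-R')+O(L^8/m^3)\}=1+\tfrac12R'^2\omega^2+o(1/n).\]
So the likelihood ratio $\mathcal L_n$ of the sample satisfies $E\mathcal L_n^2\to e^{\Delta'^2}$ under $\Pi_\mu^n$, where $\Delta'=(1+3\eta)^2(R'/R)\Delta$.

Apply Lemma \ref{l4} with $w_i=D(\mu_i)$, noting that $\pi\{|z|>2H\}=o(1/n)$. Under $\overline Q$ we have $\sigma\sim R'(1+3\eta)^2L^2$. Hence $T=\sqrt{n/2}\,G/V(\mu)$ tends in law to $N(0,1)$ under $\Pi_\mu$ and to $N(\Delta',1)$ under $\overline Q$. For bounded continuous $g$ and standard normal $\xi$, expanding the square gives
\[E\{\mathcal L_n-g(T)\}^2\to E\{e^{\Delta'\xi-\Delta'^2/2}-g(\xi)\}^2 .\]
It follows that $\mathcal L_n-e^{\Delta'T-\Delta'^2/2}\to0$ in probability under $\Pi_\mu^n$, and $\mathcal L_n$ is uniformly integrable. By the Neyman--Pearson lemma, the power against $\overline Q^n$ is at most $\Phi(\Delta'-z_\alpha)+o(1)$.

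Steps 1 and 2 carry this bound over to the smallest power under $H_1$. Letting $\eta\downarrow0$ and $R'\downarrow R$ proves (b). The formula for $n^*(\mathcal P)$ follows on setting $\Delta=2z_\alpha$, since $L\sim2\log m$ and the minimax power is monotone in $n$. \hfill$\Box$

\section*{BIBLIOGRAPHY}

\bib Bencz\'ur, A. A., and Karger, D. R. (1996). Approximating $s$-$t$ minimum cuts in $\tilde O(n^2)$ time. {\it Proc. 28th ACM Symposium on Theory of Computing}, 47--55.

\bib Bobkov, S., and Madiman, M. (2011). Concentration of the information in data with log-concave distributions. {\it Annals of Probability}, {\bf 39}, 1528--1543.

\bib Canonne, C., Diakonikolas, I., Kane, D., and Stewart, A. (2017). Testing Bayesian networks. {\it Proc. Conference on Learning Theory}. arXiv:1612.03156.

\bib Crockett, N. G. (1979). A quick test of fit of a bivariate distribution. In {\it Interactive Statistics}, D. McNeil (ed.), 185--191. Amsterdam: North-Holland.

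\bib Croot, E., and Sisask, O. (2010). A probabilistic technique for finding almost-periods of convolutions. {\it Geometric and Functional Analysis}, {\bf 20}, 1367--1396.

\bib Daskalakis, C., Dikkala, N., and Kamath, G. (2019). Testing Ising models. {\it IEEE Transactions on Information Theory}, {\bf 65}, 6829--6852.

\bib Diakonikolas, I., Kane, D., and Stewart, A. (2016). The Fourier transform of Poisson multinomial distributions and its algorithmic applications. {\it Proc. 48th ACM Symposium on Theory of Computing}, 1060--1073.

\bib Dwass, M., and Teicher, H. (1957). On infinitely divisible random vectors. {\it Annals of Mathematical Statistics}, {\bf 28}, 461--470.

\bib Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. {\it Proc. Cambridge Philosophical Society}, {\bf 56}, 13--20.

\bib Karlis, D., and Meligkotsidou, L. (2005). Multivariate Poisson regression with covariance structure. {\it Statistics and Computing}, {\bf 15}, 255--265.

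\bib Kotekal, S., Chhor, J., and Gao, C. (2024). Locally sharp goodness-of-fit testing in sup norm for high-dimensional counts. arXiv:2409.08871.

\bib Loukas, S., and Kemp, C. D. (1986). The index of dispersion test for the bivariate Poisson distribution. {\it Biometrics}, {\bf 42}, 941--948.

\bib Mineka, J. (1973). A criterion for tail events for sums of independent random variables. {\it Z. Wahrscheinlichkeitstheorie verw. Gebiete}, {\bf 25}, 163--170.

\bib Novoa-Mu\~noz, F. (2019). Goodness-of-fit tests for the bivariate Poisson distribution. arXiv:1902.08936.

\bib Novoa-Mu\~noz, F., and Jim\'enez-Gamero, M. D. (2014). Testing for the bivariate Poisson distribution. {\it Metrika}, {\bf 77}, 771--793.

\bib Novoa-Mu\~noz, F., and Jim\'enez-Gamero, M. D. (2016). A goodness-of-fit test for the multivariate Poisson distribution. {\it SORT}, {\bf 40}, 113--138.

\bib Pisier, G. (1981). Remarques sur un r\'esultat non publi\'e de B. Maurey. {\it S\'eminaire d'Analyse Fonctionnelle 1980--1981}, expos\'e 5. \'Ecole Polytechnique.

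\bib Rayner, J. C. W., and Best, D. J. (1995). Smooth tests for the bivariate Poisson distribution. {\it Australian Journal of Statistics}, {\bf 37}, 233--245.

\bib Rubinfeld, R., and Servedio, R. A. (2009). Testing monotone high-dimensional distributions. {\it Random Structures \& Algorithms}, {\bf 34}, 24--44.

\bib Staude, B., Rotter, S., and Gr\"un, S. (2010). CuBIC: cumulant based inference of higher-order correlations in massively parallel spike trains. {\it Journal of Computational Neuroscience}, {\bf 29}, 327--350.

\bib Valiant, G., and Valiant, P. (2017). An automatic inequality prover and instance optimal identity testing. {\it SIAM Journal on Computing}, {\bf 46}, 429--455.

\bib Vardi, Y. (1996). Network tomography: estimating source-destination traffic intensities from link data. {\it Journal of the American Statistical Association}, {\bf 91}, 365--377.

\bib von Bahr, B., and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. {\it Annals of Mathematical Statistics}, {\bf 36}, 299--303.

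\bib Wang, S., and Wei\ss, C. H. (2026). Novel Stein-type characterizations of bivariate count distributions with applications. arXiv:2602.23775.

\bib Wu, L. (2000). A new modified logarithmic Sobolev inequality for Poisson point processes and several applications. {\it Probability Theory and Related Fields}, {\bf 118}, 427--438.

\bib Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. {\it Annals of Statistics}, {\bf 13}, 768--774.

\end{document}
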